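# Neural Tangent Kernel Federated Learning Becomes Exact in a Constant Number of Rounds at Near-Quadratic Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In neural tangent kernel federated learning (NTK-FL), clients upload Jacobian matrices and the server trains the linearized network. Yue et al. (2022) stated that, for a two-layer ReLU network of width roughly quadratic in the sample size $N$, one round reduces the loss exponentially in the number of server steps. We show that this fails in the first round at every large width, because activations change during the update. We then prove that activations stop changing after a constant number of rounds. From then on the linearization is exact, and one further round reaches any accuracy. When the least kernel eigenvalue is bounded below, width $N^{2+\zeta}$ suffices for generic inputs, $N^{1+\zeta}$ for $d\le N\le d^2$ random inputs in dimension $d$, and $N^{10/3+\zeta}$ for arbitrary inputs, for every fixed $\zeta>0$. Only the initial weights are assumed Gaussian. In particular, the Gauss–Newton method reaches exactly zero loss in a constant number of iterations at these widths.

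## 1 Introduction

Federated learning (FL) trains a shared model on data held by many clients, and its cost is often measured in communication rounds. NTK-FL (Yue et al., 2022) saves rounds by moving the optimization to the server. Given the clients' Jacobians, the server can take any number $t$ of steps on the linearized network without further communication.

Theorem 1 of Yue et al. quantifies this gain. Let $\lambda$ be the least eigenvalue of the limiting kernel and $\mathbf e^{(k)}$ the residual in round $k$. Suppose that the weights broadcast in round $k$ are Gaussian, the learning rate is $\eta=O(\lambda/N)$, and the width is $\Omega(N^2\lambda^{-2}\ln(N^2/\delta))$. The theorem asserts that, with probability $1-\delta$,
$$\|\mathbf e^{(k+1)}\|^2\le\Big(1-\frac{\eta\lambda}{2N}\Big)^{t^{(k)}}\|\mathbf e^{(k)}\|^2, \tag{1}$$
where $t^{(k)}$ is the selected number of steps. If (1) holds, higher accuracy costs no extra communication.

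There are two obstacles. Trained weights are not Gaussian, so (1) cannot be iterated. Also, its proof follows gradient descent with activations recomputed at every step, whereas the server keeps them fixed. The two evolutions differ once an activation changes.

We analyze the server's actual update from a single random initialization. Our contributions are the following.

- We show that (1) is false as stated: the first round can leave an error of order $n^{-1/2}$ at width $n$, however large $t$ is.
- We prove that no activation changes after a constant number of rounds. The number of rounds needed is then independent of the accuracy, the sample size and the split of the data among clients. The required width is near-quadratic in $N$ for generic inputs and near-linear for well-spread generic inputs.
- We prove an anti-concentration inequality for many pre-activations of the *trained* network at once. This is what allows the result at small width.

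## 2 Related Work

**Neural Tangent Kernel.** Following Jacot et al. (2018), Du et al. (2019) proved linear convergence of gradient descent for two-layer ReLU networks at width $\tilde O(N^6/\lambda^4)$. Song and Yang (2019) reduced this to $\tilde O(N^4/\lambda^4)$. For random inputs and first-layer training, Razborov (2022), improving on Oymak and Soltanolkotabi (2020), needs width $\max\{N,N^4/d^4\}$ up to lower-order factors. Munteanu et al. (2022) obtain $\tilde O(N^2/\lambda^2)$ with a coupled initialization and a different output scaling.

**Newton-Type Methods.** The limit of NTK-FL with small, numerous server steps is the Gauss–Newton method. For ReLU networks, Zhang et al. (2019) and van den Brand et al. (2021) proved linear convergence of such methods at widths of order at least $N^4/\lambda^4$. Quadratic convergence is known for smooth activations (Cai et al., 2019; Xu et al., 2024). In all these bounds, the number of iterations grows as the target error tends to zero. Finite termination of Newton-type methods *near a solution* is classical for linear complementarity problems (Fischer and Kanzow, 1996). We need a bound from a random start.

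**Kernel Methods in Federated Learning.** Huang et al. (2021) proved linear convergence of federated averaging in the kernel regime. Thompson et al. (2025) analyzed a decentralized version of NTK-FL, with the linearization error entering the bound as an additive term. In our setting this error becomes exactly zero.

**Techniques.** Deriving contraction from a stable Jacobian follows Oymak and Soltanolkotabi (2020) and Zhang et al. (2019). Counting sign patterns stage by stage comes from VC-dimension bounds (Bartlett et al., 1998). Weighing the number of itineraries against a contraction rate is a theme in the study of piecewise contractions; see Nogueira et al. (2014) for related results on the interval.

## 3 Background and Preliminaries

We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ the Frobenius norm.

### 3.1 Federated Learning Model

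The same set of clients takes part in every round. Together they hold examples $(\mathbf x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\in[N]$, divided among them arbitrarily. The matrix $\mathbf X$ has rows $\mathbf x_i^\top$, and $\mathbf X_I$ consists of the rows indexed by $I$.

### 3.2 Linearized Neural Network Model

The network is
$$f(\mathbf w;\mathbf x)=\frac1{\sqrt n}\sum_{r=1}^n c_r\max\{\langle\mathbf v_r,\mathbf x\rangle,0\},\qquad \mathbf w=(\mathbf v_1,\dots,\mathbf v_n)\in\mathbb R^{nd}.$$
Its pre-activations are $z_{ir}=\langle\mathbf v_r,\mathbf x_i\rangle$, and its *activation pattern* is $(\mathbb 1\{z_{ir}\ge0\})_{i,r}$. Let $\mathbf f(\mathbf w)\in\mathbb R^N$ be the vector of outputs. Block $r$ of row $i$ of the Jacobian $\mathbf J(\mathbf w)$ is $n^{-1/2}c_r\mathbb 1\{z_{ir}\ge0\}\mathbf x_i^\top$. Thus $\mathbf J(\mathbf w)$ depends on $\mathbf w$ only through the pattern, each neuron's block of columns has norm at most $\|\mathbf X\|/\sqrt n$, and
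$$\mathbf f(\mathbf w)=\mathbf J(\mathbf w)\,\mathbf w. \tag{2}$$

## 4 The NTK-FL Update

In round $k\ge0$, the server obtains $\mathbf J^{(k)}=\mathbf J(\mathbf w^{(k)})$ and $\mathbf e^{(k)}=\mathbf f(\mathbf w^{(k)})-\mathbf y$. It forms $\mathbf H^{(k)}=\mathbf J^{(k)}\mathbf J^{(k)\top}$, which has norm at most $N$. For each $t$ in a fixed grid of size $\Psi$, it computes a candidate
$$\mathbf w^{(k,t)}=\mathbf w^{(k)}-\mathbf J^{(k)\top}(\mathbf H^{(k)})^{-1}\big(\mathbf I-p_t(\mathbf H^{(k)})\big)\mathbf e^{(k)}. \tag{3}$$
A candidate with the least training loss becomes $\mathbf w^{(k+1)}$, and its index is $t^{(k)}$. We call $p_t$ a *filter*. With $0<\eta\le1$ and $x=\eta\mu/N$, the main examples are these.

1. The update of Yue et al. subtracts $\frac\eta N\mathbf J^\top\sum_{u<t}\exp(-\eta u\mathbf H/N)\,\mathbf e$. Its filter is $p_t(\mu)=1-x(1-e^{-tx})/(1-e^{-x})$. Since $1\le x/(1-e^{-x})\le1+x$, we have $-\eta\le p_t(\mu)\le e^{-tx}$.
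2. Taking $t$ gradient steps on the linearized network gives $p_t(\mu)=(1-x)^t$.
3. The Gauss–Newton method has $p\equiv0$.

Call round $k$ **exact** if every candidate has the same activation pattern as $\mathbf w^{(k)}$. By (2), an exact round satisfies
$$\mathbf f(\mathbf w^{(k,t)})-\mathbf y=p_t(\mathbf H^{(k)})\,\mathbf e^{(k)}\quad\text{for every $t$ in the grid.} \tag{4}$$

## 5 Analysis of Algorithm

**Assumption 1** (Initialization). The $\mathbf v_r^{(0)}\sim\mathcal N(0,\mathbf I)$ and the uniform signs $c_r$ are all independent. The signs are not trained.

**Assumption 2** (Normalized data). $\|\mathbf x_i\|=1$ and $|y_i|\le1$ for all $i$.

The limiting kernel $\mathbf H_\infty=\mathbb E\,\mathbf H^{(0)}$ has entries $(\pi-\varphi_{ij})\cos\varphi_{ij}/(2\pi)$, where $\varphi_{ij}$ is the angle between $\mathbf x_i$ and $\mathbf x_j$.

**Assumption 3** (Positive kernel). $\lambda=\lambda_{\min}(\mathbf H_\infty)>0$.

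**Assumption 4** (Enough server steps). Each filter maps $(0,N]$ into $[-1,1]$, and
$$\varepsilon:=\min_t\ \sup_{\lambda/2\le\mu\le N}|p_t(\mu)|\le n^{-1/6}.$$

The server can make $\varepsilon$ arbitrarily small through its choice of $\eta$ and of the largest $t$.

We also use two geometric notions. A set of inputs is **$\omega$-independent** if it can be ordered so that each input is at distance at least $\omega$ from the span of the earlier ones. This property passes to subsets.

- The inputs are **$\omega$-generic** if, for every unit vector $\mathbf v$, every set $I\subseteq\{i:|\langle\mathbf v,\mathbf x_i\rangle|\le\omega\}$ has an $\omega$-independent subset of size at least $|I|/2$.
- For $D\in[N]$, the inputs are **$D$-spread** if $\|\mathbf X_I\|\le\ln n$ whenever $|I|\le D$. Every data set is $1$-spread when $n\ge3$.

**Theorem 1.** *For all $\zeta\in(0,1)$ and $A\ge0$ there are constants $K$ and $n_0$, depending only on $\zeta$ and $A$, with the following property. Suppose that Assumptions 1 to 4 hold, $n\ge n_0$, $\Psi\le n^{\zeta/50}$, and one of the following holds.*

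*(a) The inputs are $n^{-A}$-generic and $D$-spread, $d\ge9/\zeta$, and*
$$n^{1-\zeta}\ge\frac{N+N^2/D^2}{\lambda^4}.$$

*(b) The inputs are arbitrary, and $n^{1-\zeta}\ge N^{10/3}\lambda^{-46/\zeta}$.*

*Then, with probability at least $1-1/n$, every round satisfies $\mathbf H^{(k)}\succeq\frac\lambda2\mathbf I$ and $\|\mathbf e^{(k+1)}\|\le n^{-\zeta/8}\|\mathbf e^{(k)}\|$, and every round $k\ge K$ is exact. In particular,*
$$\|\mathbf e^{(k+1)}\|\le\varepsilon\,\|\mathbf e^{(k)}\|\qquad\text{for all }k\ge K.$$

The proof is in Appendix B. Its idea is as follows. If the residual contracts by a factor $\theta$ per round, only pre-activations of size about $\theta^k$ can still change sign in round $k$. Suppose $M$ of them remain at some stage. Along a fixed sequence of activation patterns, the probability that $b$ independent ones stay this small falls by about $\theta^b$ per round. On the relevant $b$-dimensional slice of initializations, the number of such sequences grows by only about $(M/b)^b$ per round. So $M$ drops by a power of $n$ within a constant number of rounds, and a constant number of such drops brings it to zero.

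**Remark 1** (Rounds do not depend on accuracy). For every $\epsilon>0$, taking $\varepsilon\le\epsilon$ gives $\|\mathbf e^{(K+1)}\|\le\epsilon\|\mathbf e^{(0)}\|$, with the same $K$ and the same width. Gauss–Newton gives $\mathbf e^{(K+1)}=0$. For the filter $(1-x)^t$, equation (4) gives (1) with exponent $2t^{(k)}$, simultaneously for all $k\ge K$. This needs only $\eta\le1$, and no assumption on the law of the trained weights.

Some initial rounds must be excluded, as we show in Appendix A.

**Proposition 1.** *Let $N=1$ and $y_1=1$, and let the grid consist of one filter with $|p|\le1/n$ on $[1/4,1]$. For all large $n$, with probability at least $0.4$, we have $|e^{(0)}|\le2$ and $|e^{(1)}|\ge1/(50\sqrt n)$.*

For the update of Yue et al. with $\eta=1/n$ and $t$ large, this contradicts (1). Their Remark 1 already cautions that the weight and function evolutions separate when $t$ is large.

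The next two statements show that condition (a) is mild. They are proved in Appendix C.

**Proposition 2.** *Let $\bar{\mathbf x}_i$ be arbitrary vectors of norm at most $1$, and let $0<\nu\le1$. Let $\mathbf x_i$ be the normalization of $\bar{\mathbf x}_i+\nu\mathbf g_i$, with independent $\mathbf g_i\sim\mathcal N(0,\mathbf I)$. With probability at least $1-3/N$, the inputs are $\omega$-generic for $\omega=\nu^2/(50N^5d)$.*

Thus, when $d$ is polynomial in $n$, every data set meets the genericity condition after an inverse-polynomial perturbation.

**Corollary 1.** *Fix $\zeta\in(0,1)$. Let the inputs be independent and uniform on the sphere, with $d\le N\le d^2$ and $d$ large. The labels in $[-1,1]$ may depend arbitrarily on the inputs. Suppose that Assumptions 1 and 4 hold, $n\ge N^{1+\zeta}$ and $\Psi\le n^{\zeta/150}$. With probability $1-O(1/N)$, every round after the first $K(\zeta)$ is exact.*

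**Remark 2** (Comparison). The table compares guarantees for Gauss–Newton updates. It treats $\lambda$ as a constant and omits logarithmic factors and terms involving $d$ from the widths.

| Result | Activation | Inputs | Width | Rounds to relative error $\epsilon$ |
|---|---|---|---|---|
| Zhang et al.; van den Brand et al. | ReLU | arbitrary | $N^4$ | $O(\log(1/\epsilon))$ |
| Cai et al. | smooth | arbitrary | $N^4$ | $O(\log\log(1/\epsilon))$ |
| Theorem 1(b) | ReLU | arbitrary | $N^{10/3+\zeta}$ | $O(1)$, even for $\epsilon=0$ |
| Theorem 1(a) | ReLU | generic | $N^{2+\zeta}$ | $O(1)$, even for $\epsilon=0$ |
| Corollary 1 | ReLU | random, $d\le N\le d^2$ | $N^{1+\zeta}$ | $O(1)$, even for $\epsilon=0$ |

## 6 Conclusion and Future Work

After a constant number of rounds, the server's linear model agrees with the network on the training data, and further accuracy needs only server computation.

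The result has limitations. We treat a fixed client set and an isotropic initialization, and our dependence on $\lambda$ is worse than the $\lambda^{-2}$ claimed with (1). The proof gives $K\le(A+1)(C/\zeta)^{C/\zeta}$ for an absolute constant $C$, which we expect to be far from optimal. We do not know whether near-quadratic width gives exactness without genericity, or what holds when the client set changes in every round.

## Appendix A. Proof of Proposition 1

Write $z_r=z^{(0)}_{1r}$. The kernel is the scalar $H=\#\{r:z_r\ge0\}/n$. By the central limit theorem, the initial output converges in law to $\mathcal N(0,1/2)$. Hence $\mathbb P(e^{(0)}\in[-2,-1])$ tends to a limit larger than $0.42$. With probability tending to one, $H\in[1/4,3/4]$, and at least $\sqrt n/20$ neurons have $c_r=-1$ and $0\le z_r\le1/(2\sqrt n)$.

On these events, the update adds $c_rh$ to each nonnegative $z_r$, where $h=(1-p(H))|e^{(0)}|/(H\sqrt n)\ge n^{-1/2}$. The neurons that switch off are those with $c_r=-1$ and $0\le z_r<h$. Therefore
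$$e^{(1)}=p(H)e^{(0)}-\frac1{\sqrt n}\sum_{c_r=-1,\ 0\le z_r<h}(h-z_r)\le\frac2n-\frac1{40\sqrt n}\le-\frac1{50\sqrt n}.\qquad\square$$

## Appendix B. Proof of Theorem 1

Throughout, $n$ is large in terms of $\zeta$ and $A$, and $C$ denotes constants depending only on them. In case (b), put $D=1$. Set $\gamma=\zeta/50$, $\omega=n^{-A}$, and
$$\chi_1=\frac N{n\lambda^4},\qquad\chi_2=\frac{N^2}{nD^2\lambda^4},\qquad\theta=n^\gamma\big(\chi_1^{1/6}+\chi_2^{1/4}\big),$$
$$\varrho=4\sqrt{N\ln n},\qquad R=\frac{6\varrho}{\sqrt\lambda},\qquad\tau_k=\frac{8\|\mathbf X\|\varrho}{\lambda\sqrt n}\,\theta^k,\qquad h_0=\frac{\tau_0\ln n}{\sqrt D}.$$
In both cases $\chi_1,\chi_2\le n^{-\zeta}$. Also $\lambda\le1/2$, $N\le n$, and $\|\mathbf X\|^2\le\min\{N,\,2N\ln^2n/D\}$. It follows that
$$2n^{-1/6}\le\theta\le n^{-\zeta/8}\le\tfrac12,\qquad\tau_0\le R\le n,\qquad h_0\le46\lambda\sqrt{\chi_2}\,\ln^{5/2}n\le\tfrac14n^{-\zeta/3}. \tag{5}$$

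We use the matrix Chernoff bounds (Tropp, 2012). If $\mathbf Y$ is a sum of independent positive semidefinite $N\times N$ matrices of norm at most $B$, and $\mu=\lambda_{\min}(\mathbb E\mathbf Y)$, then
$$\mathbb P\big(\lambda_{\min}(\mathbf Y)\le\tfrac34\mu\big)\le Ne^{-\mu/(32B)},\qquad\mathbb P(\|\mathbf Y\|\ge x)\le N2^{-x/B}\ \text{ for }x\ge2e\|\mathbb E\mathbf Y\|. \tag{6}$$

Lemmas 1 to 3 establish contraction. Lemmas 4 and 5 turn contraction into exactness.

**Lemma 1.** *$\|\mathbf x_i-\mathbf x_j\|\ge2\lambda$ for $i\ne j$.*

*Proof.* Let $s=\|\mathbf x_i-\mathbf x_j\|$. Since $2\lambda\le1$, we may assume $s\le1$. Test $\mathbf H_\infty$ on the difference of the $i$th and $j$th basis vectors. As $\varphi_{ij}\le\pi s/2$,
$$2\lambda\le1-(1-\varphi_{ij}/\pi)\cos\varphi_{ij}\le s^2/2+s/2\le s.\qquad\square$$

Let $\mathcal B$ be the convex set of $\mathbf w$ with $\|\mathbf w-\mathbf w^{(0)}\|\le R$ and $\max_r\|\mathbf v_r-\mathbf v_r^{(0)}\|\le\tau_0$.

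**Lemma 2.** *There is an event $\mathcal G$ of probability at least $1-Cn^{-2}$ on which*
$$\|\mathbf e^{(0)}\|\le\varrho,\qquad\mathbf H^{(0)}\succeq\tfrac34\lambda\mathbf I,\qquad\sup_{\mathbf w\in\mathcal B}\|\mathbf J(\mathbf w)-\mathbf J^{(0)}\|\le\frac{\theta\sqrt\lambda}{12}.$$

*Proof.* In this proof $z_{ir}$ means $z_{ir}^{(0)}$. We have $\mathbb E\exp(sc_r\max\{z_{ir},0\})\le\mathbb E\cosh(sz_{ir})=e^{s^2/2}$. So each initial output exceeds $\sqrt{6\ln n}$ in absolute value with probability at most $2n^{-3}$, which gives the first claim. The second follows from (6) with $B=N/n$. We prove the third in three steps.

*Step 1: splitting an indicator.* Let $L=\lceil1/\gamma\rceil$, $\kappa=\lambda^2n^{-1/(2L)}/(2L)$ and $\rho=1-\kappa$. Define the Ornstein–Uhlenbeck operator $U_\rho\phi(z)=\mathbb E\,\phi(\rho z+\sqrt{1-\rho^2}\,g)$, where $g\sim\mathcal N(0,1)$. For $h>0$, put
$$\phi_h(z)=\mathbb 1\{|z|\le h\},\qquad\psi_h=(I-U_\rho)^L\phi_h.$$
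For $l\ge1$ we have $0\le U_\rho^l\phi_h=U_{\rho^l}\phi_h\le h/\sqrt\kappa$. Expanding the power gives
$$|\psi_h|\le2^L,\qquad|\phi_h-\psi_h|\le2^Lh/\sqrt\kappa. \tag{7}$$

Let $\hat\phi_m$ be the orthonormal Hermite coefficients of $\phi_h$, so that $\sum_m\hat\phi_m^2\le h$. Then
$$\mathbb E\,\psi_h(z_{ir})\psi_h(z_{jr})=\sum_m\hat\phi_m^2(1-\rho^m)^{2L}\langle\mathbf x_i,\mathbf x_j\rangle^m.$$
This is at most $h$ in absolute value.

Fix $i$. By Lemma 1, at most one $j$ has $\|\mathbf x_i+\mathbf x_j\|<\lambda$, and every other $j\ne i$ has $|\langle\mathbf x_i,\mathbf x_j\rangle|\le e^{-\lambda^2/2}$. For those $j$, the absolute value of the sum is at most
$$h\max_m\,(m\kappa)^{2L}e^{-m\lambda^2/2}\le h(2L\kappa/\lambda^2)^{2L}=h/n.$$
The second-moment matrix of $(\psi_h(z_{ir}))_i$ therefore has absolute row sums, and hence norm, at most $3h$.

Let $\mathbf M_h$ be the $N\times n$ matrix $(\psi_h(z_{ir}))_{i,r}$. By (6) with $B=4^LN$,
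$$\|\mathbf M_h\|^2\le17nh+6\cdot4^LN\ln n \tag{8}$$
with probability at least $1-n^{-3}$. We include (8) in $\mathcal G$ for every $h$ in $\mathcal H=\{2^{-j}h_0:0\le j\le\lceil\log_2n\rceil\}$.

*Step 2: changes per example.* Let $h_*=(R^2/n)^{1/3}$, so that $nh_*\ge n^{2/3}$. By the scalar Chernoff bound, we may include in $\mathcal G$ that for each $i$ at most $2nh_*$ neurons have $|z_{ir}|\le h_*$.

Fix $\mathbf w\in\mathcal B$ and put $\boldsymbol\Delta_r=\mathbf v_r-\mathbf v_r^{(0)}$. Let $E_r$ be the set of examples on which the activation of neuron $r$ differs from its initial value. If $i\in E_r$, then $|z_{ir}|\le|\langle\boldsymbol\Delta_r,\mathbf x_i\rangle|$. At most $R^2/h_*^2=nh_*$ neurons have $\|\boldsymbol\Delta_r\|>h_*$. Hence each $i$ lies in at most $3nh_*$ of the sets $E_r$.

*Step 3: the operator norm.* For every $\mathbf a\in\mathbb R^N$,
$$\|\mathbf X^\top\mathbf a\|\le\ln n\,\big(\|\mathbf a\|+\|\mathbf a\|_1/\sqrt D\big). \tag{9}$$
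To see this, sort the entries by decreasing magnitude and cut them into blocks of size $D$. The Euclidean norm of each block after the first is at most $D^{-1/2}$ times the $\ell_1$ norm of the preceding block. (Compare Needell and Tropp, 2009, Proposition 3.5.)

Let $h(r)$ be the least element of $\mathcal H$ that is at least $\|\boldsymbol\Delta_r\|\ln n/\sqrt D$. Then $h(r)\le2\|\boldsymbol\Delta_r\|\ln n/\sqrt D+h_0/n$, so
$$\sum_rh(r)^2\le10R^2\ln^2n/D.$$
Since the inputs are $D$-spread, fewer than $D$ indices have $|\langle\boldsymbol\Delta_r,\mathbf x_i\rangle|>h(r)$. Every other $i\in E_r$ has $|z_{ir}|\le h(r)$.

Let $\mathbf u$ be a unit vector. Block $r$ of $(\mathbf J(\mathbf w)-\mathbf J^{(0)})^\top\mathbf u$ is $n^{-1/2}\mathbf X^\top\mathbf a_r$, where $\mathbf a_r$ has entries $\pm u_i$ on $E_r$ and zero elsewhere. By the preceding paragraph,
$$\|\mathbf a_r\|_1\le\sqrt D\,\|\mathbf a_r\|+s_r,\qquad\text{where } s_r=\sum_i|u_i|\,\phi_{h(r)}(z_{ir}).$$
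Step 2 gives $\sum_r\|\mathbf a_r\|^2\le3nh_*$, and (7) gives
$$\sum_rs_r^2\le2\sum_{h\in\mathcal H}\|\mathbf M_h\|^2+\frac{2\cdot4^LN}\kappa\sum_rh(r)^2.$$
Combining these with (9), (8) and (5),
$$\begin{aligned}
\frac{\|(\mathbf J(\mathbf w)-\mathbf J^{(0)})^\top\mathbf u\|^2}\lambda
&\le\frac{\ln^2n}{n\lambda}\sum_r\Big(8\|\mathbf a_r\|^2+\frac{2s_r^2}D\Big)\\
&\le\frac{C\ln^4n}\lambda\Big(h_*+h_0+\frac Nn+\frac{NR^2}{nD^2\kappa}\Big)\\
&\le C(\ln n)^7\,n^{1/(2L)}\big(\chi_1^{1/3}+\chi_2^{1/2}\big)\le\frac{\theta^2}{144}.\qquad\square
\end{aligned}$$

Define the set of *undecided pairs* in round $k$ by
$$S_k=\{(i,r):|z_{ir}^{(k)}|\le\tau_k\}.$$

**Lemma 3.** *On $\mathcal G$, the following hold for all $k\ge0$.*

1. *$\mathbf w^{(k)}\in\mathcal B$, $\mathbf H^{(k)}\succeq\frac\lambda2\mathbf I$ and $\|\mathbf e^{(k+1)}\|\le\theta\|\mathbf e^{(k)}\|$.*
2. *No candidate of round $k$ changes the activation of a pair outside $S_k$, and $S_{k+1}\subseteq S_k$.*

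*Proof.* On $\mathcal B$, the least singular value of the Jacobian is at least $(\sqrt{3/4}-\theta/12)\sqrt\lambda\ge\sqrt{\lambda/2}$. Suppose inductively that $\mathbf w^{(l)}\in\mathcal B$ and $\|\mathbf e^{(l)}\|\le\theta^l\varrho$ for $l\le k$.

Since $\|\mathbf I-p_t(\mathbf H^{(k)})\|\le2$, each candidate step $\boldsymbol\Delta=\mathbf w^{(k,t)}-\mathbf w^{(k)}$ satisfies
$$\|\boldsymbol\Delta\|\le\frac{3\|\mathbf e^{(k)}\|}{\sqrt\lambda}\le\frac{\theta^kR}2,\qquad\max_r\|\boldsymbol\Delta_r\|\le\frac{4\|\mathbf X\|\,\|\mathbf e^{(k)}\|}{\lambda\sqrt n}\le\frac{\tau_k}2. \tag{10}$$
Summing over rounds, with $\theta\le1/2$, shows that every candidate lies in $\mathcal B$.

Since $\mathbf f$ is continuous and piecewise linear, $\mathbf f(\mathbf w^{(k,t)})-\mathbf f(\mathbf w^{(k)})=\int_0^1\mathbf J(\mathbf w^{(k)}+s\boldsymbol\Delta)\boldsymbol\Delta\,ds$. Lemma 2 then gives
$$\big\|\mathbf f(\mathbf w^{(k,t)})-\mathbf y-p_t(\mathbf H^{(k)})\mathbf e^{(k)}\big\|\le\frac{\theta\sqrt\lambda}6\|\boldsymbol\Delta\|\le\frac\theta2\|\mathbf e^{(k)}\|.$$
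The selected candidate is at least as good as the one attaining $\varepsilon\le\theta/2$. This completes the induction. Part 2 follows from (10) and $\tau_{k+1}\le\tau_k/2$. $\square$

It remains to show that $S_K$ is empty. Call a set $T\subseteq[N]\times[n]$ *independent* if $\{\mathbf x_i:(i,r)\in T\}$ is $\omega$-independent for every $r$.

**Lemma 4.** *There are a deterministic $q\ge1$ with $q\theta\le n^{-6\gamma}$, and an event $\mathcal G'\subseteq\mathcal G$ with $\mathbb P(\mathcal G\setminus\mathcal G')\le n^{-2}$, such that on $\mathcal G'$ every $S_k$ with $\theta^k\le\omega$ has an independent subset of size at least $|S_k|/q$.*

*Proof.* *Case (a).* Take $q=2$, so that $q\theta\le4n^{\gamma-\zeta/6}\le n^{-6\gamma}$. A matrix with $D$ unit rows in $\mathbb R^d$ has squared norm at least $D/d$. Hence $D\le d\ln^2n$ and $\tau_0\le h_0\sqrt d$.

A standard Gaussian vector satisfies $\mathbb P(\|\mathbf v\|\le s\sqrt d)\le(\sqrt e\,s)^d$. By (5),
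$$\mathbb P\big(\|\mathbf v_r^{(0)}\|\le2\tau_0\big)\le(4h_0)^d\le n^{-3}.$$
Let $\mathcal G'$ exclude these $n$ events. On $\mathcal G'$ we have $\|\mathbf v_r^{(k)}\|\ge\tau_0$ for all $r$ and $k$. So $(i,r)\in S_k$ implies $|\langle\mathbf v_r^{(k)}/\|\mathbf v_r^{(k)}\|,\mathbf x_i\rangle|\le\theta^k\le\omega$. Now apply genericity to each neuron.

*Case (b).* Let $m=\lceil6/\zeta\rceil$ and $q=2(3/\lambda)^m+4n^{3/m}N\tau_0/\lambda$. Consider the inputs within distance $\lambda/2$ of a subspace of dimension less than $m$. By Lemma 1, their projections onto it are $\lambda$-separated points of the unit ball, so there are at most $(3/\lambda)^m\le q/2$ of them.

Suppose that at least $q$ inputs have $|z_{ir}^{(0)}|\le\tau_0$ for a given $r$. Choosing successively, we obtain at least $(q/2)^m$ ordered $m$-tuples of them in which each input is at distance at least $\lambda/2$ from the span of its predecessors. For any fixed tuple with this distance property, successive conditioning shows that all $m$ pre-activations lie in $[-\tau_0,\tau_0]$ with probability at most $(2\tau_0/\lambda)^m$. By Markov's inequality, the supposition has probability at most $(4N\tau_0/(\lambda q))^m\le n^{-3}$.

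Let $\mathcal G'$ exclude these $n$ events. Each neuron then occurs at most $q$ times in $S_k\subseteq S_0$. Keeping one pair for each neuron that occurs gives the required independent set.

Finally, $\tau_0/\lambda\le32\sqrt{\chi_2\ln n}$, so $q\theta$ is at most $Cn^\gamma\sqrt{\ln n}$ times
$$\Big(\frac N{n\lambda^{4+6m}}\Big)^{1/6}+\Big(\frac{N^2}{n\lambda^{4+4m}}\Big)^{1/4}+n^{\zeta/2}\Big(\frac{N^{13/4}}{n\lambda^4}\Big)^{2/3}+n^{\zeta/2}\Big(\frac{N^{10/3}}{n\lambda^4}\Big)^{3/4}.$$
Since $4+6m\le46/\zeta$, each term is at most $n^{-\zeta/6}$. Thus $q\theta\le n^{-6\gamma}$. $\square$

The next lemma is the anti-concentration inequality for trained weights.

**Lemma 5.** *Let $0\le j<k$ and $b\ge1$ be integers, and let $M\ge b$. Suppose that $\tau_k\le1$ and $\beta:=32k^2\chi_1\le1/2$. The probability that $\mathcal G$ holds, $|S_j|\le M$, and $S_k$ contains an independent set of size $b$ is at most*
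$$\Big[(11n^2)^{j+3}\,\omega^{-1}\Big(\frac{11\Psi M}b\Big)^k\tau_k^{1-\beta}\Big]^b. \tag{11}$$

*Proof.* Fix an independent set $T$ of size $b$. There are at most $n^{2b}$ choices. Let $\mathbf Z$ be the $b\times nd$ matrix that maps $\mathbf w$ to $(z_{ir})_{(i,r)\in T}$. Let the columns of $\mathbf U$ be an orthonormal basis of its row space, each supported on a single neuron. Then $\mathbf Z=\mathbf B\mathbf U^\top$, where
$$|\det\mathbf B|\ge\omega^b,\qquad\|\mathbf B\|\le\|\mathbf X\|\le n.$$
Write $\mathbf w^{(0)}=\mathbf w^\perp+\mathbf U\boldsymbol\xi$ with $\mathbf U^\top\mathbf w^\perp=0$, and condition on $\mathbf w^\perp$ and on the signs $c_r$. Then $\boldsymbol\xi$ is a standard Gaussian vector in $\mathbb R^b$. We consider only those $\boldsymbol\xi$ for which $\mathcal G$ holds and $|S_j|\le M$.

*Step 1: counting histories.* The *history* of $\boldsymbol\xi$ records, for each $l<k$, the activation pattern of $\mathbf w^{(l)}$, the set $S_l$ and the index $t^{(l)}$. By (2) and (3), once the history of the rounds before $l$ is fixed, $\mathbf w^{(l)}$ is a fixed affine function of $\boldsymbol\xi$. The pattern of $\mathbf w^{(l)}$ and the set $S_l$ are then determined by three affine tests per pair:
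$$z_{ir}^{(l)}\ge0,\qquad z_{ir}^{(l)}\ge-\tau_l,\qquad z_{ir}^{(l)}\le\tau_l.$$
By the standard count of cells in a hyperplane arrangement, $m$ affine tests on $\mathbb R^b$ have at most $\sum_{i\le b}\binom mi\le(e(1+m/b))^b$ joint outcomes.

For $l\le j$, there are at most $3n^2$ tests, and so at most $(11n^2)^b$ outcomes. For $l>j$, Lemma 3 shows that only pairs in $S_{l-1}$ need testing. This set is part of the earlier history and has at most $M$ elements, so there are at most $(11M/b)^b$ outcomes. Each $t^{(l)}$ has $\Psi$ possible values. The number of histories is therefore at most
$$\big[(11n^2)^{j+1}(11\Psi M/b)^k\big]^b. \tag{12}$$

*Step 2: the linear part of a history.* Fix a history that occurs. On it, $\mathbf w^{(k)}=\mathbf P\mathbf U\boldsymbol\xi+\text{const}$, where
$$\mathbf P=(\mathbf I-\mathbf Q_{k-1})\cdots(\mathbf I-\mathbf Q_0),\qquad\mathbf Q_l=\mathbf J^{(l)\top}(\mathbf H^{(l)})^{-1}\big(\mathbf I-p_{t^{(l)}}(\mathbf H^{(l)})\big)\mathbf J^{(l)}.$$
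Each $\mathbf Q_l$ is symmetric with spectrum in $[0,2]$, so $\|\mathbf I-\mathbf Q_l\|\le1$. Each column of $\mathbf U$ is supported on one neuron, so $\|\mathbf J^{(l)}\mathbf U\|_{\rm F}^2\le bN/n$. Hence $\|\mathbf Q_l\mathbf U\|_{\rm F}^2\le8bN/(n\lambda)\le8b\chi_1$.

Put $\mathbf F=\mathbf U^\top(\mathbf I-\mathbf P)\mathbf U$. The identity
$$\mathbf I-\mathbf P=\sum_{l<k}(\mathbf I-\mathbf Q_{k-1})\cdots(\mathbf I-\mathbf Q_{l+1})\mathbf Q_l$$
gives $\|\mathbf F\|_{\rm F}^2\le8k^2b\chi_1=\beta b/4$. So at most $\beta b$ singular values of $\mathbf F$ exceed $1/2$. There is thus a subspace $V$, of dimension $b'\ge(1-\beta)b$, on which $\|(\mathbf I-\mathbf F)\boldsymbol\xi\|\ge\|\boldsymbol\xi\|/2$.

*Step 3: the probability of one history.* If $\boldsymbol\xi$ has this history and $T\subseteq S_k$, then $\mathbf B(\mathbf I-\mathbf F)\boldsymbol\xi$ lies in a fixed ball of radius $\sqrt b\,\tau_k\le n\tau_k$. We bound the Gaussian measure of *all* $\boldsymbol\xi\in\mathbb R^b$ with this last property, so no conditioning on the history is involved.

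The product of the $b'$ smallest singular values of $\mathbf B$ is at least $\omega^bn^{b'-b}$. Hence $\mathbf B(\mathbf I-\mathbf F)$ multiplies $b'$-dimensional volumes in $V$ by at least $2^{-b'}\omega^bn^{b'-b}$. A $b'$-dimensional section of the ball has volume at most $(2n\tau_k)^{b'}$.

Condition on the component of $\boldsymbol\xi$ orthogonal to $V$. Since the Gaussian density on $V$ is at most one, the measure in question is at most
$$(4n\tau_k)^{b'}\,n^{b-b'}\,\omega^{-b}\le\big(4n\,\omega^{-1}\tau_k^{1-\beta}\big)^b.$$
Multiplying by (12) and by $n^{2b}$ gives (11). $\square$

**Proof of Theorem 1.** Define
$$M_s=n^{2-s\gamma},\qquad k_0=0,\qquad k_{s+1}=\big\lceil(3k_s+A+12)/\gamma\big\rceil.$$
Let $s_*=\lfloor2/\gamma\rfloor+1$ and $K=k_{s_*}$. Then $K$ depends only on $\zeta$ and $A$, and $M_{s_*}<1\le M_s$ for $s<s_*$. Trivially $|S_0|\le nN\le M_0$. We claim that, for each $s<s_*$,
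$$\mathbb P\big(\mathcal G',\ |S_{k_s}|\le M_s,\ |S_{k_{s+1}}|>M_{s+1}\big)\le n^{-2}. \tag{13}$$

Write $j=k_s$ and $k=k_{s+1}$. Since $\theta\le n^{-\gamma}$ and $\tau_0\le n$, we have $\theta^k\le\omega$ and $\tau_k\le1$. On the event in (13), Lemma 4 gives an independent subset of $S_k$ of size $b=\lceil M_{s+1}/q\rceil$. This integer satisfies $b\le M_s$ and $M_s/b\le qn^\gamma$.

For large $n$ we have $\beta\le32K^2n^{-\zeta}\le\gamma$. As $\theta\ge1/n$, it follows that $\theta^{-\beta}\le n^\gamma$. Hence
$$\frac{11\Psi M_s}b\,\theta^{1-\beta}\le n^{4\gamma}q\theta\le n^{-2\gamma}.$$
The bracket in (11), with $M=M_s$, is therefore at most $n^{3j+10+A-2\gamma k}\le n^{-2}$. Lemma 5 now proves (13).

A union bound over $s<s_*$ shows that, with probability at least $1-Cn^{-2}\ge1-1/n$, the event $\mathcal G'$ holds and $|S_K|\le M_{s_*}<1$. By Lemma 3, $S_k$ is then empty and round $k$ is exact for every $k\ge K$. The remaining claims follow from Lemma 3, (5) and (4). $\square$

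## Appendix C. Proofs of Proposition 2 and Corollary 1

**Proof of Proposition 2.** Put $\tilde{\mathbf x}_i=\bar{\mathbf x}_i+\nu\mathbf g_i$, $B=2N\sqrt d$ and $p=B\omega/\nu\le1/(25N^4)$. We exclude three events, each of probability at most $1/N$.

The first is that some $\|\tilde{\mathbf x}_i\|$ exceeds $B$. Its probability is bounded by Markov's inequality applied to $\|\mathbf g_i\|^2$.

For the second, take a set of $m\le2d$ indices and scan it in order. Keep $\tilde{\mathbf x}_i$ if its distance from the span of the vectors already kept is at least $B\omega$, and stop once $\lceil m/2\rceil$ are kept. Before stopping, that span is a proper subspace, so each rejection has conditional probability at most $p$. The scan fails only if more than $m/2$ vectors are rejected, which has probability at most $2^mp^{m/2}$. So the probability that some scan fails is at most $\sum_{m\ge1}(2N\sqrt p)^m\le1/N$.

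For the third, fix an $\omega$-net of the sphere with at most $(3/\omega)^d$ points. The probability that some net point $\mathbf v'$ has $|\langle\mathbf v',\tilde{\mathbf x}_i\rangle|\le2B\omega$ for $2d$ indices is at most
$$(3/\omega)^d(2Np)^{2d}=\big(48N^4d\,\omega/\nu^2\big)^d\le1/N.$$

Outside these events, each set $\{i:|\langle\mathbf v,\mathbf x_i\rangle|\le\omega\}$ has fewer than $2d$ elements. For any of its subsets, the scan produces an $\omega$-independent subset of at least half the size. $\square$

**Proof of Corollary 1.** We check condition (a) of Theorem 1. Each estimate below holds with probability $1-O(1/N)$ over the inputs.

*Genericity.* Proposition 2, with $\bar{\mathbf x}_i=0$ and $\nu=1$, shows that the inputs are $n^{-7}$-generic.

*Spread.* Write $\mathbf x_i=\mathbf g_i/\|\mathbf g_i\|$. All $\|\mathbf g_i\|$ are at least $\sqrt d/2$. A standard Gaussian $d\times d$ matrix has norm above $2\sqrt d+2\sqrt{d\ln N}$ with probability at most $N^{-2d}$. A union bound over sets of $d$ rows gives $\|\mathbf X_I\|=O(\sqrt{\ln N})\le\ln n$ for all $|I|\le d$. So the inputs are $d$-spread.

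*Least eigenvalue.* With $G_{ij}=\langle\mathbf x_i,\mathbf x_j\rangle$, we have
$$(\mathbf H_\infty)_{ij}=\frac{G_{ij}}4+\frac{G_{ij}\arcsin G_{ij}}{2\pi}.$$
This power series has nonnegative coefficients, and the coefficient of $G_{ij}^6$ is $3/(80\pi)$. By the Schur product theorem, $\mathbf H_\infty\succeq\frac3{80\pi}(G_{ij}^6)_{i,j}$. All off-diagonal entries satisfy $|G_{ij}|\le\sqrt{6\ln N/d}$. Since $N\le d^2$, Gershgorin's theorem gives $\lambda\ge3/(160\pi)$ for large $d$.

Finally, $n^{1-\zeta/3}\ge N^{1+\zeta/3}\ge(N+N^2/d^2)/\lambda^4$ for large $d$. Theorem 1(a) applies with $\zeta/3$ in place of $\zeta$, $A=7$ and $D=d$. $\square$
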